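# Outlier Robustness as Low-Rank Regularization in Wasserstein DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex losses, Wasserstein distributionally robust optimization (WDRO) amounts to penalizing the Lipschitz constant. The outlier-robust variant of Nietert, Goldfeld, and Shafiee gives the adversary a second budget: it may replace an $\varepsilon$-fraction of the mass, subject to a covariance bound. We ask what this budget penalizes, and whether it is useful when the data contain no outliers. We show that it penalizes a Hilbert–Schmidt analogue of the Lipschitz constant, which for piecewise affine losses is a weighted trace norm. This penalty also pays for sampling error. For convex losses with $J$ affine pieces, built from $m$ learned outputs in dimension $d$, sampling is worth $(d+m)\log J$ outliers, up to logarithmic factors in $m$, although the model has about $dm$ parameters. Adding this many outliers to the budget gives excess risk bounds that are minimax optimal up to such factors, need only bounded covariance, and leave the Wasserstein radius unchanged. The procedure adapts to low-rank structure in the optimal loss. Even on clean data, it can beat classical WDRO of every order and radius by a factor of nearly $\sqrt d$.

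## 1 Introduction

Distributionally robust optimization selects a decision whose worst-case risk over a set of plausible distributions is smallest. Take this set to be a 1-Wasserstein ball of radius $\rho$ around the observed distribution $\tilde\mu$. If the loss $\ell$ is convex and Lipschitz on $\mathbb R^d$, the worst-case risk equals $\mathbb E_{\tilde\mu}[\ell]+\rho\|\ell\|_{\rm Lip}$ [4, 5]. This identity explains much of the statistical behavior of WDRO.

To accommodate gross outliers, Nietert, Goldfeld, and Shafiee [1] proposed the problem
$$\inf_{\ell\in\mathcal L}\ \sup\big\{\mathbb E_\nu[\ell]:\ \Sigma_\nu\preceq\sigma^2I,\ \ \mathsf W_1^{\varepsilon}(\tilde\mu,\nu)\le\rho\big\},\tag{OR-WDRO}$$
where $\mathsf W_1^\varepsilon$ moves an $\varepsilon$-fraction of the mass free of charge. They bound the excess risk by a multiple of $\|\ell_\star\|_{\rm Lip}(\rho+\sqrt{k\varepsilon})$ when the optimal loss $\ell_\star$ depends on $k$ affine features. In their analysis $\varepsilon$ is purely a cost. Sampling error is charged to the radius, which grows by $\sqrt d\,n^{-1/d}$. We ask about the other possibility.

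> *Can sampling error be charged to the outlier budget, and if so, how many outliers is it worth?*

### 1.1 Contributions

We first identify the penalty that the outlier budget imposes. It is governed by the seminorm
$$\|\ell\|_{\rm HS}:=\min\big\{\|A\|_F:\ |\ell(z)-\ell(z')|\le\|A(z-z')\|\ \text{ for all }z,z'\big\},\tag{1}$$
which lies between $\|\ell\|_{\rm Lip}$ and $\sqrt k\,\|\ell\|_{\rm Lip}$. We prove an exact first-order expansion of the OR-WDRO objective in these terms. It follows that $\|\ell_\star\|_{\rm HS}$ can replace $\sqrt k\,\|\ell_\star\|_{\rm Lip}$ in the risk bound, and that this is the right quantity for every convex Lipschitz loss.

Our main result concerns finite samples. For convex losses with $J$ pieces and $m$ outputs, we keep the radius fixed and enlarge $\varepsilon$ by about $(d+m)\log(J)/n$. Up to logarithmic factors in $m$, the excess risk is then at most
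$$\rho\,\|\ell_\star\|_{\rm Lip}+\|\ell_\star\|_{\rm HS}\sqrt{\varepsilon+\frac{(d+m)\log(eJ)}{n}} .$$
Lower bounds show that every term is needed, including the factor $\log J$. A centered version of the problem has the same guarantee and a semidefinite reformulation.

Finally, we compare the two ways of paying for sampling. For 1-Lipschitz losses with $J\le d/2$ pieces, the outlier budget gives sampling error $\tilde O(\sqrt{kd/n})$ whenever $\ell_\star$ has $k$ features. The learner need not know $k$, and the other losses need not have low rank. Classical WDRO can suffer $\sqrt{Jd/n}$ even when $k=1$, the data are clean, and its radius is chosen in hindsight.

### 1.2 Related Work

**Distributionally robust optimization.** The closest work is [1], which lists guarantees at smaller radii as a future direction, and its sequel [2]. The sequel runs WDRO around a filtered data set. It obtains a sampling term $\tilde O(k\sqrt d\,n^{-1/(k\vee2)})$ when *every* loss in $\mathcal L$ has $k$ features. Pittas and Pensia [3] strengthen the filtering step. For classical WDRO, radii of order $n^{-1/2}$ suffice for linear prediction [5] or under transport inequalities [6]. Uniform bounds normalized by the Lipschitz constant, such as those from vector contraction [13], scale as $\sqrt{Jd/n}$ for $J$ pieces. Theorem 3 shows that WDRO actually incurs this cost.

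**Factorization norms.** For $\ell(z)=\|Wz\|_X$, the quantity (1) is the 2-summing norm of $W:\ell_2^d\to X$. Proposition 1 below is a form of Pietsch's factorization theorem [7]. The same duality appears in differential privacy [8], and closely related formulas appear in moment problems [9]. Weighted trace norms and the max norm are established surrogates for rank, with sample complexity additive in the two matrix dimensions [10, 11]. Our entropy bound uses the random projection argument of [12]. The contribution here is to show that OR-WDRO imposes such a norm by itself, and to derive the resulting rates.

**Robust statistics.** Heavy tails can be handled by treating a few samples as outliers, both in mean estimation [14, 15, 16] and uniformly over function classes [17]. We borrow the clipping argument of [16]. Our trimming lemma combines semidefinite duality, as in [15], with a PAC-Bayesian bound in the style of [18]. Those methods *remove* samples. The regularization studied here comes from the outliers that the adversary may *insert*.

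## 2 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the Euclidean, Frobenius, and trace norms. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. A distribution $\nu$ on $\mathbb R^d$ has mean $\bar z_\nu$ and covariance $\Sigma_\nu$. Set
$$\mathcal G(\sigma):=\{\nu:\Sigma_\nu\preceq\sigma^2I\},\qquad\mathcal G(\sigma,z_0):=\{\nu:\mathbb E_\nu[(Z-z_0)(Z-z_0)^\top]\preceq\sigma^2I\}\subseteq\mathcal G(\sigma).$$
A loss *has $k$ features* if it factors through an affine map into $\mathbb R^k$. We write $\ell_\star$ for a minimizer of the true risk over $\mathcal L$. Our upper bounds hold with any $\ell\in\mathcal L$ in its place.

**Outlier-robust Wasserstein distance.** We use the coupling form of the distance from [1]:
$$\mathsf W_1^\varepsilon(\mu,\nu):=\min\big\{\mathbb E[\|X-Y\|\mathbf 1_{B^c}]:\ X\sim\mu,\ Y\sim\nu,\ \mathbb P(B)\le\varepsilon\big\}.$$
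It vanishes when $\|\mu-\nu\|_{\rm TV}\le\varepsilon$. Gluing couplings gives the triangle inequality
$$\mathsf W_1^{\varepsilon+\varepsilon'}(\mu,\nu)\le\mathsf W_1^{\varepsilon}(\mu,\kappa)+\mathsf W_1^{\varepsilon'}(\kappa,\nu).$$

## 3 The Outlier Budget as a Regularizer

### 3.1 The Induced Penalty

For a convex Lipschitz loss $\ell$, let $K$ be the closure of the set of slopes of its affine minorants. The support function of $K$ is $h(x)=\lim_{t\to\infty}(\ell(z+tx)-\ell(z))/t$, for any $z$. Proofs for this section are in Appendix B.

**Proposition 1 (Dual formula).** *For convex Lipschitz $\ell$,*
$$\|\ell\|_{\rm HS}=\max_{p\in\mathcal P(K)}\operatorname{tr}\Big[\big(\mathbb E_{a\sim p}[aa^\top]\big)^{1/2}\Big].$$
*Moreover, some bounded random vector $\xi$ satisfies $\mathbb E[\xi\xi^\top]\preceq I$ and $\mathbb E[h(\xi)]=\|\ell\|_{\rm HS}$.*

Standard losses give familiar penalties. Below, $W_j$ is the $j$th row of $W$ and $p$ ranges over probability vectors.

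- For $\|Wz+w\|_2$, the seminorm is $\|W\|_F$.
- For $\|Wz+w\|_1$, it is within a factor $\sqrt{\pi/2}$ of the group lasso norm $\sum_j\|W_j\|$.
- For $\max_j(Wz+w)_j$, it is the weighted trace norm $\max_p\|\operatorname{diag}(p)^{1/2}W\|_*$.

**Theorem 1 (First-order expansion).** *Fix a convex Lipschitz loss $\ell$ and a distribution $\mu$ with $\Gamma:=\sigma^2I-\Sigma_\mu\succ0$. As $(\rho,\varepsilon)\to0$,*
$$\sup_{\nu\in\mathcal G(\sigma):\,\mathsf W_1^\varepsilon(\mu,\nu)\le\rho}\mathbb E_\nu[\ell]=\mathbb E_\mu[\ell]+\rho\|\ell\|_{\rm Lip}+\sqrt\varepsilon\,\|\ell\circ\Gamma^{1/2}\|_{\rm HS}+o(\rho+\sqrt\varepsilon).$$

The transport budget is spent along one steepest direction. The outliers use the spare covariance in all directions at once, which is why their penalty is sensitive to rank.

**Setting A:** Fix $\rho\ge0$ and $\varepsilon\in[0,0.49]$. The clean distribution is $\mu\in\mathcal G(1)$, and the learner sees some $\tilde\mu$ with $\mathsf W_1^\varepsilon(\tilde\mu,\mu)\le\rho$.

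**Corollary 1 (Population risk).** *Under Setting A, for any family of Lipschitz losses, a minimizer $\hat\ell$ of (OR-WDRO) with $\sigma=1$ satisfies*
$$\mathbb E_\mu[\hat\ell]-\mathbb E_\mu[\ell_\star]\lesssim\rho\|\ell_\star\|_{\rm Lip}+\sqrt\varepsilon\,\|\ell_\star\|_{\rm HS}.$$
*Conversely, fix any convex Lipschitz $\ell$. Every deterministic rule for choosing between $\ell$ and a suitable constant has worst-case excess risk at least $(\frac12-o(1))(\rho\|\ell\|_{\rm Lip}+\sqrt\varepsilon\|\ell\|_{\rm HS})$ as $(\rho,\varepsilon)\to0$.*

The expansion in Theorem 1 is not uniform in $\ell$, since the covariance bound keeps the adversary away from pieces that become active only far from the data. For uniform statements we use the *outlier penalty*
$$\Omega(\eta;\ell):=\sup\Big\{\int\big(\ell(\bar z_\mu+x)-\ell(\bar z_\mu)\big)\,d\alpha(x):\ \alpha\ge0,\ \alpha(\mathbb R^d)\le\eta,\ \int xx^\top d\alpha\preceq I\Big\}.$$
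It is nonnegative and nondecreasing in $\eta$. Rescaling $\alpha$ and applying Cauchy–Schwarz give, respectively,
$$\Omega(t\eta;\ell)\le t\,\Omega(\eta;\ell)\ \ (t\ge1),\qquad\Omega(\eta;\ell)\le\sqrt\eta\,\|\ell\|_{\rm HS}.\tag{2}$$
For convex Lipschitz $\ell$, the choice $\alpha=\eta\operatorname{Law}(\xi/\sqrt\eta)$ shows that the second bound is asymptotically exact as $\eta\to0$.

### 3.2 Statistical Guarantees

**Setting B:** Fix $\rho,\varepsilon,\mu$ as in Setting A. Let $\hat\mu_n$ be the empirical measure of $n$ i.i.d. samples from $\mu$. An adversary inspects them and returns $\tilde Z_1,\dots,\tilde Z_n$, whose empirical measure satisfies $\mathsf W_1^\varepsilon(\tilde\mu_n,\hat\mu_n)\le\rho$.

For a subspace $E\subseteq\mathbb R^J$ of dimension at most $m$, where $1\le m\le J$, define
$$\mathcal L(E):=\Big\{z\mapsto\max_{j\le J}\,(Wz+w)_j+t\ :\ W:\mathbb R^d\to E\text{ linear},\ w\in E,\ t\in\mathbb R\Big\}.$$
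With $E=\mathbb R^J$, this is the class of all convex losses with at most $J$ affine pieces. Smaller subspaces cover the models $z\mapsto f(Mz+v)$, where $f$ is a fixed $J$-piece convex function on $\mathbb R^{m-1}$ and $M,v$ are learned. For a failure probability $\beta\in(0,1)$, set
$$D:=(d+m)\log(eJ)\log^3(em)+\log(1/\beta).$$

**Theorem 2 (Sampling is worth $D$ outliers).** *There are absolute constants $c,C_\star,\sigma$ with the following property. Under Setting B, fix $\eta\in[D/n,c]$, put $\hat\varepsilon=\varepsilon+C_\star\eta$, and let*
$$\hat R(\ell):=\sup\big\{\mathbb E_\nu[\ell]:\ \nu\in\mathcal G(\sigma),\ \mathsf W_1^{\hat\varepsilon}(\tilde\mu_n,\nu)\le\rho\big\}.$$
*With probability at least $1-\beta$, every $\ell\in\mathcal L(E)$ satisfies*
$$\Omega(\eta;\ell)\ \le\ \hat R(\ell)-\mathbb E_\mu[\ell]\ \lesssim\ \rho\|\ell\|_{\rm Lip}+\Omega(\varepsilon+\eta;\ell).$$

Thus $\hat R$ is an upper confidence bound for the risk over the whole class, even though the ambiguity set need not contain $\mu$. No bound on the parameters $W,w$ is assumed. Combining (2) with $\mathbb E_\mu[\hat\ell]\le\hat R(\hat\ell)\le\hat R(\ell_\star)$ gives the following.

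**Corollary 2 (Finite-sample risk).** *Let $\mathcal L\subseteq\mathcal L(E)$ and $\eta=D/n\le c$. With probability at least $1-\beta$, any minimizer $\hat\ell$ of $\hat R$ over $\mathcal L$ satisfies*
$$\mathbb E_\mu[\hat\ell]-\mathbb E_\mu[\ell_\star]\lesssim\rho\|\ell_\star\|_{\rm Lip}+\|\ell_\star\|_{\rm HS}\sqrt{\varepsilon+D/n}.$$

The proof of Theorem 2 has three steps. First, a loss with small penalty lies below a quadratic of small trace, and this confines its relevant slopes to a small ellipsoid. Second, a random projection replaces the matrix of these slopes by one of rank about $\log J$, which has about $(d+m)\log J$ parameters. Third, by convexity, inserted outliers raise the loss by more than the resulting sampling error.

The count of outliers cannot be improved by more than logarithmic factors in $m$.

**Proposition 2 (Lower bound).** *Let $2\le m\le J\le e^{c\min\{m,d\}}$ and $n\ge D_-:=d\log J+m\log(eJ/m)$. There are $E$ and a finite family $\mathcal L\subseteq\mathcal L(E)$, with $\|\ell\|_{\rm HS}\le1$ on $\mathcal L$, on which every decision rule has worst-case expected excess risk $\gtrsim\rho+\sqrt{\varepsilon+D_-/n}$ under Setting B.*

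For constant $\beta$, this matches Corollary 2 within a factor $\log^2(em)$.

### 3.3 Tractable Reformulations and Computation

The class $\mathcal G(\sigma)$ is not convex. Following [1], we center it at a preliminary estimate $z_0$ with $\|z_0-\bar z_\mu\|\le C_0(1+\rho)$. For $\varepsilon\le1/12$ and $n$ at least $d$ times a polylogarithmic factor, filtering finds such a point with $C_0=O(1)$ and probability $0.99$ [1, Section 4].

**Proposition 3 (Centered problem).** *For any such $z_0$, Theorem 2 and Corollary 2 hold, with implicit constants depending on $C_0$, for the objective*
$$C_0\rho\|\ell\|_{\rm Lip}+\sup\big\{\mathbb E_\nu[\ell]:\ \nu\in\mathcal G(\sigma',z_0),\ \mathsf W_1^{\hat\varepsilon}(\tilde\mu_n,\nu)\le\rho'\big\},\tag{3}$$
*where $\sigma'=\sigma+C_0$ and $\rho'=(1+C_0)\rho$.*

The tractable programs of [1] also pass to a one-sided distance, which can delete mass but cannot insert it. That change loses our penalty: at $\tilde\mu=\delta_{z_0}$ and $\rho=0$, the one-sided ambiguity set is a single point. The two-sided problem needs only $J$ more matrix constraints.

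**Proposition 4 (Convex reformulation).** *Translate so that $z_0=0$, and let $\ell(z)=\max_{j\le J}(a_j^\top z+w_j)$. Suppose that some $\nu$ satisfies the moment and transport constraints in (3) strictly. Then the supremum in (3) equals the infimum of*
$$\sigma'^2\operatorname{tr}Q+\lambda\rho'+t+\hat\varepsilon s_0+\frac1n\sum_{i=1}^ns_i$$
*over $Q$, $t\in\mathbb R$, $\lambda,s_i\ge0$, and $\zeta_{ij}\in\mathbb R^d$, subject to $\zeta_{0j}=0$, $\|\zeta_{ij}\|\le\lambda$, and*
$$\begin{pmatrix}Q&(a_j-\zeta_{ij})/2\\(a_j-\zeta_{ij})^\top/2&t+s_i-w_j-\zeta_{ij}^\top\tilde Z_i\end{pmatrix}\succeq0,\qquad0\le i\le n,\ \ j\le J,$$
*where $\tilde Z_0:=0$.*

On the event of Proposition 3, strict feasibility holds after an arbitrarily small increase of $\sigma'$ and $\rho'$. The constraints are affine in $(a_j,w_j)$, and $\|\ell\|_{\rm Lip}=\max_j\|a_j\|$. Minimizing (3) over a convex set of parameters is therefore a single convex program of size polynomial in $n,d,J$.

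The multivariate regression loss $\|Wz+w\|_1$ used in [1] has exponentially many pieces. Making the penalty explicit removes their effect on both the running time and the number of outliers. Define the norm
$$\operatorname{sdp}(W):=\max\{\|V^{1/2}W\|_F:\ V\succeq0,\ V_{jj}=1\text{ for all }j\}.$$

**Proposition 5 (Sums of absolute values).** *Under Setting B, let $\mathcal L$ consist of losses $\|Wz+w\|_1$ with any number of rows. Take $\eta=D/n\le c$ computed with $m=J=2$, and let $\hat\nu$ be any distribution feasible in (3). For a constant $C$ depending only on $C_0$, let $\hat\ell$ minimize*
$$\mathbb E_{\hat\nu}[\ell]+C\rho\operatorname{sdp}(W)+C\sqrt{\hat\varepsilon}\,\textstyle\sum_j\|W_j\|.$$
*Then $\hat\ell$ satisfies the bound of Corollary 2 with $D\asymp d+\log(1/\beta)$.*

## 4 Low-Dimensional Features

If $\ell$ has $k$ features, then in (1) we may take $A$ to be $\|\ell\|_{\rm Lip}$ times a projection of rank at most $k$. Corollary 2 then specializes as follows.

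**Corollary 3 (Adaptation to the number of features).** *In the setting of Corollary 2, suppose that $\ell_\star$ has $k$ features. Then*
$$\mathbb E_\mu[\hat\ell]-\mathbb E_\mu[\ell_\star]\lesssim\|\ell_\star\|_{\rm Lip}\Big(\rho+\sqrt{k\varepsilon}+\sqrt{kD/n}\Big).$$

For $m=J$, the product $kD$ is, up to logarithms, the number of parameters of a rank-$k$ matrix of size $J\times d$. When $J\le d$, knowing $k$ in advance would gain at most logarithmic factors.

**Proposition 6 (Lower bound).** *Let $1\le k\le d/2$ and $n\ge kd$. There is a finite family of 1-Lipschitz losses with at most $k$ pieces, and hence $k$ features, on which every decision rule has worst-case expected excess risk $\gtrsim\rho+\sqrt{k\varepsilon}+\sqrt{kd/n}$ under Setting B.*

A Wasserstein radius cannot provide this adaptation.

**Theorem 3 (Separation on clean data).** *Let $C\le J\le d/2$ and $n\ge Jd$. There are $\mu\in\mathcal G(1)$ and a finite family $\mathcal L\subseteq\mathcal L(\mathbb R^J)$ of 1-Lipschitz losses, with $\ell_\star$ linear, such that the following hold with probability at least $0.99$ on $n$ uncorrupted samples.*

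1. *For every order $p\in[1,\infty]$ and every radius, each minimizer of classical $p$-WDRO on $\mathbb R^d$ has excess risk $\gtrsim\sqrt{Jd/n}$.*
2. *OR-WDRO with $\rho=0$ and $\hat\varepsilon\asymp d\log^4(J)/n$ selects $\ell_\star$.*

With $J\asymp d$ and $n\asymp d^2$, classical WDRO has constant excess risk, while Corollary 3 guarantees $\tilde O(d^{-1/2})$.

**Remark 1 (Classification).** Theorem 2 extends to labeled data $(X,Y)$ with $\mathbb E[XX^\top]\preceq I$, as described in Appendix C.3. Consider the multiclass hinge loss $\max_j\big(\mathbf 1\{j\ne y\}+(Mx)_j-(Mx)_y\big)$ with $m$ classes. If the optimal $M$ has rank $k$ and rows of norm at most one, the excess risk is $\tilde O\big(\rho+\sqrt{k\varepsilon}+\sqrt{k(d+m)/n}\big)$.

## 5 Concluding Remarks

The two budgets in OR-WDRO regularize differently. The radius penalizes the largest slope of a convex loss, while the outlier budget also penalizes the number of directions in which the loss varies. This can make the outlier budget a much cheaper way to pay for sampling.

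We have not optimized the constants or the powers of $\log m$, and we have not tested the procedure numerically. Convexity matters to the argument: replacing an $\eta$-fraction of the mass changes the risk of a bounded loss by only $O(\eta)$. It would be useful to know which non-convex losses admit a similar guarantee.

## References

[1] S. Nietert, Z. Goldfeld, S. Shafiee. Outlier-robust Wasserstein DRO. *NeurIPS*, 2023.

[2] S. Nietert, Z. Goldfeld, S. Shafiee. Robust distribution learning with local and global adversarial corruptions. *COLT*, 2024.

[3] T. Pittas, A. Pensia. Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error. arXiv:2410.17230.

[4] P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.

[5] S. Shafieezadeh-Abadeh, D. Kuhn, P. Mohajerin Esfahani. Regularization via mass transportation. *JMLR*, 2019.

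[6] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Oper. Res.*, 2023.

[7] J. Diestel, H. Jarchow, A. Tonge. *Absolutely Summing Operators*. Cambridge, 1995.

[8] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

[9] S. D. Ahipaşaoğlu, X. Li, K. Natarajan. A convex optimization approach for computing correlated choice probabilities with many alternatives. *IEEE Trans. Automat. Control*, 2019.

[10] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[11] R. Foygel, N. Srebro, R. Salakhutdinov. Matrix reconstruction with the local max norm. *NeurIPS*, 2012.

[12] R. Arriaga, S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *FOCS*, 1999.

[13] D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.

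[14] A. Prasad, S. Balakrishnan, P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927.

[15] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.

[16] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 2021.

[17] R. Oliveira, L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

[18] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[19] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.

[20] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[21] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

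[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

## A Preliminary Results

The class $\mathcal L(E)$ is invariant under translating the argument and adding constants. In Lemmas 1–5 and the proofs of Theorems 1 and 2, we therefore assume $\bar z_\mu=0$ and $\ell(0)=0$.

**Lemma 1 (Modulus of continuity).** *Let $\nu_0\in\mathcal G(4,0)$ and $\nu\in\mathcal G(\sigma)$, with $\mathsf W_1^\gamma(\nu_0,\nu)\le r$ and $\gamma\le0.99$. For Lipschitz $\ell$,*
$$|\mathbb E_\nu[\ell]-\mathbb E_{\nu_0}[\ell]|\le201\,r\|\ell\|_{\rm Lip}+C_\sigma\sqrt\gamma\,\|\ell\|_{\rm HS}.$$
*If $\ell$ is convex, $\sqrt\gamma\|\ell\|_{\rm HS}$ may be replaced by $\Omega(\gamma;\ell)$.*

*Proof.* Take an optimal triple $(X,Y,B)$ with $X\sim\nu_0$ and $Y\sim\nu$. Integrating $\bar z_\nu=(Y-X)+X-(Y-\bar z_\nu)$ over $B^c$ gives $\|\bar z_\nu\|\le100(r+4+\sigma)$. Choose $v$ with $\|v\|\le100r$ and $\|\bar z_\nu-v\|\le100(4+\sigma)$, and put $Y'=Y-v$. Then $X$ and $Y'$ have second moment matrices at most $C'_\sigma I$ for some $C'_\sigma\ge1$, and
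$$|\mathbb E[\ell(Y)-\ell(X)]|\le(r+2\|v\|)\|\ell\|_{\rm Lip}+\mathbb E\big[(|\ell(Y')|+|\ell(X)|)\mathbf 1_B\big].$$
The first claim follows from $|\ell(x)|\le\|Ax\|$ and Cauchy–Schwarz.

For convex $\ell$, we have $|\ell(x)|\le\max\{\ell(x),\ell(-x)\}$. Multiply $Y'$ by the maximizing sign, restrict its law to $B$, and divide by $C'_\sigma$. The resulting measure is feasible for $\Omega(\gamma;\ell)$. The same applies to $X$. ∎

**Lemma 2 (Localization).** *Let $\ell(x)=\max_j(a_j^\top x-b_j)$ with $\min_jb_j=0$. Put $\omega=\Omega(\eta;\ell)$, $s=\omega/\eta$, and $S=\{j:b_j\le s\}$, and let $\ell_S$ be the maximum over $j\in S$ only. There is $Q\succeq0$ with $\operatorname{tr}Q\le\omega$ such that, for all $x$,*
$$\max_{j\in S}|a_j^\top x|\le\sqrt{8s\,x^\top Qx},\qquad0\le\ell(x)-\ell_S(x)\le6\,x^\top Qx.$$

*Proof.* The problem defining $\Omega$ has a finite value and is strictly feasible at $\alpha=0$. Lagrange duality gives $s'\ge0$ and $Q\succeq0$ with $\eta s'+\operatorname{tr}Q=\omega$ and $\ell(x)\le s'+x^\top Qx$ for all $x$.

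Write $q=x^\top Qx$. Since $s'\le s$, we have $t\,a_j^\top x\le s+b_j+t^2q$ for every real $t$. Therefore
$$|a_j^\top x|\le2\sqrt{(s+b_j)q},$$
which proves the first claim. For $j\notin S$, it gives
$$a_j^\top x-b_j\le\sqrt{8b_jq}-b_j\le4q-b_j/2\le4q-s/2.$$
A piece with $b_j=0$ shows that $\ell_S(x)\ge-2\sqrt{sq}\ge-2q-s/2$. Subtracting proves the second claim. ∎

**Lemma 3 (Trimming).** *Let $Z_1,\dots,Z_n$ be i.i.d. from $\mu\in\mathcal G(1,0)$. Let $n_0$ be the least number of samples that must be replaced by $0$ to put the empirical measure in $\mathcal G(4,0)$. Then $\mathbb P(n_0>4d+8t)\le e^{-t}$ for all $t>0$. In particular, $\mathbb E[n_0]\le12d$.*

*Proof.* Let $g_\theta(z)=1-\cos(\theta^\top z)\in[0,2]$. Since $e^{g_\theta/2}\le1+g_\theta$ and $\mathbb E_\mu[g_\theta]\le\|\theta\|^2/2$,
$$\mathbb E\exp\Big(\tfrac12\sum_ig_\theta(Z_i)-\tfrac n2\|\theta\|^2\Big)\le1.$$
Average over $\theta\sim\pi_0=\mathcal N(0,I/n)$, and apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-e^{-t}$, every Gaussian distribution $\pi$ satisfies
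$$\tfrac12\sum_i\mathbb E_{\theta\sim\pi}[g_\theta(Z_i)]\le\tfrac n2\mathbb E_\pi\|\theta\|^2+\mathrm{KL}(\pi\|\pi_0)+t.$$
For $M\succeq0$, take $\pi=\mathcal N(0,2M+I/n)$. The divergence is at most $n\operatorname{tr}M$, and
$$\mathbb E_\pi[g_\theta(z)]\ge1-e^{-z^\top Mz}\ge\tfrac12\min\{1,z^\top Mz\}.$$
Hence
$$\sup_{M\succeq0}\Big[\sum_i\min\{1,Z_i^\top MZ_i\}-8n\operatorname{tr}M\Big]\le2d+4t.$$
By Lagrange duality, the left side is the minimum of $\sum_i(1-u_i)$ over $u\in[0,1]^n$ with $\sum_iu_iZ_iZ_i^\top\preceq8nI$. Take a minimizer and replace the samples with $u_i<1/2$ by $0$. ∎

Put $E'=E+\mathbb R\mathbf 1$, and let $\mathcal S$ consist of the nonempty sets $\{j:b_j\le0\}$ with $b\in E'$. Let $\mathcal F$ be the class of functions
$$f_{S,W,b}(x)=\max_{j\in S}\big((Wx)_j-b_j\big),$$
where $S\in\mathcal S$, $W:\mathbb R^d\to E$, $b\in E'$, $\min_{j\in S}b_j=0$, and
$$\max_{j\in S}|(Wx)_j|\le\|Ax\|\quad\text{for all }x\text{ and some }A\in\mathbb R^{d\times d}\text{ with }\|A\|_F\le1.\tag{4}$$
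Each such function satisfies $|f(x)|\le\|Ax\|$. We write $\mathcal N(\mathcal F,L^2(\nu),\delta)$ for the covering number at radius $\delta$.

**Lemma 4 (Entropy).** *For $\nu\in\mathcal G(4,0)$ and $0<\delta\le4$,*
$$\log\mathcal N(\mathcal F,L^2(\nu),5\delta)\lesssim(d+m)\log(eJ)\,\min\{m,\delta^{-2}\}\log(8m/\delta).$$

*Proof.* The positivity sets of a $v$-dimensional space of functions have VC dimension at most $v$, as do their complements. Sauer's lemma gives $|\mathcal S|\le(J+1)^{m+1}$, so it suffices to treat a fixed $S$.

Restrict all vectors to the coordinates in $S$, and call the restricted space $E_S$. Let $\mathcal W$ be the set of maps $W:\mathbb R^d\to E_S$ satisfying (4). Put
$$\|W\|_\nu:=(\mathbb E_\nu\|WX\|_\infty^2)^{1/2},$$
which is at most $4$ on $\mathcal W$.

*Step 1: reducing the rank.* By (4), the rule $H(Ax)=Wx$ defines a linear map on the range of $A$. Extend it by zero on the orthogonal complement. Then $W=HA$, the range of $H$ lies in $E_S$, and the rows of $H$ have norm at most one.

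Let $G=\frac1r\sum_{l\le r}g_lg_l^\top$ for independent standard Gaussian vectors $g_l$. For fixed $y$, each coordinate of $H(G-I)y$ is an average of $r$ independent centered variables of subexponential norm $O(\|y\|)$. For $r\ge\log(eJ)$, Bernstein's inequality and a union bound give
$$\mathbb E\|H(G-I)y\|_\infty^2\lesssim\|y\|^2\log(eJ)/r.$$
Set $y=AX$ and integrate over $\nu$. For $r=\lceil C\delta^{-2}\log(eJ)\rceil$, some realization $\hat W=HGA$ then satisfies $\|\hat W-W\|_\nu\le\delta$. If $r>m$, use $\hat W=W$ instead. In either case $\hat W$ has rank at most $r'=\min\{r,m\}$.

*Step 2: covering the slopes.* John's theorem gives a Euclidean norm $|\cdot|$ on $E_S$ with $\|y\|_\infty\le|y|\le\sqrt m\|y\|_\infty$. Work in an orthonormal basis for this norm, and let $\Sigma=\mathbb E_\nu[XX^\top]$. Every map $U$ into $E_S$ satisfies
$$\|U\|_\nu\le\|U\Sigma^{1/2}\|_F\le\sqrt m\,\|U\|_\nu.$$
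The matrices $\hat W\Sigma^{1/2}$ thus have rank at most $r'$ and Frobenius norm at most $8\sqrt m$.

The $m\times d$ matrices of rank at most $r'$ and unit Frobenius norm have a $\tau$-net of size $(9/\tau)^{(d+m+1)r'}$ [19, Lemma 3.1]. Discretizing the norm as well, we cover our matrices by $\exp(Cr'(d+m)\log(8m/\delta))$ Frobenius balls of radius $\delta$. Choosing one $W'\in\mathcal W$ for each occupied ball gives a $4\delta$-net of $(\mathcal W,\|\cdot\|_\nu)$.

*Step 3: covering the offsets.* Fix $W'$ in this net and let $b$ vary. The functions $f_{S,W',b}$ have envelope $\|W'x\|_\infty$, whose $L^2(\nu)$ norm is at most $4$. Which of $v$ given points lie in the strict subgraph is determined by the signs of at most $vJ$ affine functions of $b$. There are at most $(vJ+1)^{m+2}$ such patterns. Since $m\le J$, the VC-subgraph dimension is $O(m\log(eJ))$.

By the entropy bound for VC-subgraph classes [20, Theorem 2.6.7], these functions have a $\delta$-net of log-size $O(m\log(eJ)\log(8/\delta))$. Finally, $|f_{S,W,b}(x)-f_{S,W',b}(x)|\le\|(W-W')x\|_\infty$, so the nets combine into a $5\delta$-net. ∎

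**Lemma 5 (Deviations relative to the penalty).** *Let $D/n\le\eta\le1$. With probability at least $1-\beta$, there is $\nu_0\in\mathcal G(4,0)$ with $\|\nu_0-\hat\mu_n\|_{\rm TV}\le10\eta$ such that*
$$|\mathbb E_{\nu_0}[\ell]-\mathbb E_\mu[\ell]|\le C_1\Omega(\eta;\ell)\qquad\text{for all }\ell\in\mathcal L(E),$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $\nu_0$ be the modified empirical measure of Lemma 3. With probability at least $1-\beta/2$, we have $n_0\le10D\le10\eta n$.

Let $\phi$ clip real numbers to $[-T,T]$, where $T=\eta^{-1/2}$. For $f\in\mathcal F$ we have $|f-\phi\circ f|\le f^2/T$, $\mathbb E_\mu[f^2]\le1$, $\mathbb E_{\nu_0}[f^2]\le16$, and $f(0)=0$. Hence
$$|\mathbb E_{\nu_0}[f]-\mathbb E_\mu[f]|\le\frac{17}T+\frac{Tn_0}n+\Delta,\qquad\Delta:=\sup_{f\in\mathcal F}\big|\mathbb E_{\hat\mu_n}[\phi\circ f]-\mathbb E_\mu[\phi\circ f]\big|.$$

To bound $\mathbb E[\Delta]$, symmetrize and condition on the sample. The $n_0$ replaced points contribute at most $Tn_0/n$ to the Rademacher average. For the remaining points, apply Dudley's bound in $L^2(\nu_0)$ with Lemma 4, noting that clipping does not increase distances. Since
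$$\int_0^4\min\{\sqrt m,\delta^{-1}\}\sqrt{\log(8m/\delta)}\,d\delta\lesssim\log^{3/2}(em),$$
we obtain $\mathbb E[\Delta]\lesssim Td/n+\sqrt{D/n}\lesssim\sqrt\eta$.

The clipped functions are bounded by $T$ and have variance at most one. Talagrand's inequality [21] gives, with probability at least $1-\beta/2$,
$$\Delta\lesssim\mathbb E[\Delta]+\sqrt{\log(2/\beta)/n}+T\log(2/\beta)/n\lesssim\sqrt\eta.$$
On the intersection of the two events,
$$\sup_{f\in\mathcal F}|\mathbb E_{\nu_0}[f]-\mathbb E_\mu[f]|\lesssim\sqrt\eta.\tag{5}$$

Now take $\ell\in\mathcal L(E)$ with $\ell(0)=0$ and apply Lemma 2. Here $b\in E'$, so $S\in\mathcal S$. If $\omega=0$, then $\ell=0$. Otherwise $\ell_S\sqrt\eta/(\sqrt8\,\omega)$ belongs to $\mathcal F$, and (5) bounds the deviation of $\ell_S$ by $C\omega$. The remainder $\ell-\ell_S$ has expectation in $[0,96\omega]$ under both $\mu$ and $\nu_0$. ∎

Our sampling lower bounds share one reduction.

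**Lemma 6 (Biased coins).** *Let $z_{i,s}$, for $i\le N$ and $s=\pm1$, be distinct points whose uniform distribution has second moment matrix at most $CI$. Suppose that losses $\ell_\theta$, $\theta\in\{\pm1\}^N$, satisfy $\ell_\theta(z_{i,s})=g_0+g\,s\theta_i$ with $g>0$. For $n\ge N$, every rule using $n$ clean samples has expected excess risk $\gtrsim g\sqrt{N/n}$ under some distribution with second moment matrix at most $2CI$.*

*Proof.* Let $\tau=\frac14\sqrt{N/n}$, and let $\mu_\theta$ give mass $(1-\tau s\theta_i)/(2N)$ to $z_{i,s}$. Under $\mu_\theta$, the excess risk of $\ell_{\theta'}$ is $2g\tau/N$ times the Hamming distance between $\theta$ and $\theta'$. For neighboring sign vectors, the relative entropy between the $n$-sample laws is at most $3n\tau^2/N<1/5$. Assouad's lemma [22, Theorem 2.12] gives worst-case expected Hamming distance $\gtrsim N$. ∎

Replacing the points by $z/\lambda$ and the losses by $\ell(\lambda\,\cdot)/\lambda$, for a constant $\lambda$, moves these distributions into $\mathcal G(1)$. This preserves both seminorms and membership in $\mathcal L(E)$. We apply this rescaling, and divide losses by constants, without further comment.

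## B Proofs for Section 3

### B.1 Proof of Proposition 1

A matrix $A$ is admissible in (1) exactly when $h(x)\le\|Ax\|$ for all $x$. Necessity follows from the limit defining $h$, and sufficiency from $\ell(z+x)-\ell(z)\le h(x)$. The claim is trivial for constant $\ell$, and otherwise we may work in the span of $K$.

Let $p$ attain the maximum, and put $V=\mathbb E_p[aa^\top]$ and $\varphi=\operatorname{tr}V^{1/2}$. The matrix $V$ is invertible. Otherwise, moving mass $t$ to a slope outside its range would gain order $\sqrt t$ and lose only $O(t)$.

First-order optimality gives $a^\top V^{-1/2}a\le\varphi$ for all $a\in K$. By Cauchy–Schwarz, $A=\sqrt\varphi\,V^{1/4}$ is admissible, and $\|A\|_F=\varphi$.

Conversely, let $\xi=V^{-1/2}a$ with $a\sim p$. Then $\mathbb E[\xi\xi^\top]\preceq I$, and every admissible $A$ satisfies
$$\varphi=\mathbb E[a^\top\xi]\le\mathbb E[h(\xi)]\le\mathbb E\|A\xi\|\le\|A\|_F.\qquad∎$$

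The first and third examples after Proposition 1 follow directly. For the second, a standard Gaussian vector $g$ gives $\sqrt{2/\pi}\sum_j\|W_j\|=\mathbb E\|Wg\|_1\le\|A\|_F$. The matching upper bound follows from $\|Wx\|_1^2\le(\sum_j\|W_j\|)\sum_j(W_jx)^2/\|W_j\|$, summing over nonzero rows.

### B.2 Proof of Theorem 1

*Upper bound.* Take any sequence $(\rho,\varepsilon)\to0$, feasible distributions $\nu$, and optimal triples $(X,Y,B)$ with $X\sim\mu$ and $Y\sim\nu$. Then
$$\mathbb E[\ell(Y)-\ell(X)]\le\rho\|\ell\|_{\rm Lip}+\mathbb E[\ell(Y)\mathbf 1_B]+\|\ell\|_{\rm Lip}\mathbb E[\|X\|\mathbf 1_B].$$
The last term is $o(\sqrt\varepsilon)$, by Cauchy–Schwarz and integrability of $\|X\|^2$.

Splitting $\bar z_\nu=\mathbb E[Y-X]$ over $B$ and $B^c$ gives $(1-\varepsilon)\|\bar z_\nu\|\le\rho+2\sigma\sqrt\varepsilon$. Thus $\mathbb E[YY^\top]\preceq(\sigma^2+o(1))I$. Also $Y\mathbf 1_{B^c}$ converges in law to $\mu$, so Fatou's lemma gives $\mathbb E[YY^\top\mathbf 1_{B^c}]\succeq\Sigma_\mu-o(1)I$. It follows that
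$$\mathbb E[YY^\top\mathbf 1_B]\preceq(1+o(1))\Gamma.$$
If $A$ is optimal in (1) for $\ell\circ\Gamma^{1/2}$, then $|\ell(y)|\le\|A\Gamma^{-1/2}y\|$. Cauchy–Schwarz now gives $\mathbb E[\ell(Y)\mathbf 1_B]\le(1+o(1))\sqrt\varepsilon\|A\|_F$.

*Lower bound.* Take $\xi$ from Proposition 1 applied to $\ell\circ\Gamma^{1/2}$, and a unit vector $u$ with $h(u)=\|\ell\|_{\rm Lip}$. For fixed $T>0$ and $\tau\in(0,1)$, set
$$\nu=\Big(1-\varepsilon-\frac\rho T\Big)\mu+\frac\rho T\operatorname{Law}(X+Tu)+\varepsilon\operatorname{Law}\big(\tau\Gamma^{1/2}\xi/\sqrt\varepsilon\big),$$
omitting the last term if $\varepsilon=0$. Then $\mathsf W_1^\varepsilon(\mu,\nu)\le\rho$. The second moment matrix is at most $\Sigma_\mu+\rho Tuu^\top+\tau^2\Gamma$, which is eventually at most $\sigma^2I$. By dominated convergence,
$$\mathbb E_\nu[\ell]-\mathbb E_\mu[\ell]=\rho\,\frac{\mathbb E[\ell(X+Tu)-\ell(X)]}T+\tau\sqrt\varepsilon\,\|\ell\circ\Gamma^{1/2}\|_{\rm HS}+o(\sqrt\varepsilon).$$
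Letting $T\to\infty$ and $\tau\to1$ completes the proof. ∎

### B.3 Proof of Corollary 1

Since $\mu$ is feasible, the excess risk is at most $\sup_\nu\mathbb E_\nu[\ell_\star]-\mathbb E_\mu[\ell_\star]$, over feasible $\nu$. Each such $\nu$ satisfies $\mathsf W_1^{2\varepsilon}(\mu,\nu)\le2\rho$, so Lemma 1 gives the upper bound.

For the converse, apply Theorem 1 at $\delta_0$ with $\sigma=1$. It gives $\nu\in\mathcal G(1)$ with $\mathsf W_1^\varepsilon(\delta_0,\nu)\le\rho$ and
$$g:=\mathbb E_\nu[\ell]-\ell(0)=(1-o(1))(\rho\|\ell\|_{\rm Lip}+\sqrt\varepsilon\|\ell\|_{\rm HS}).$$
Take the constant loss $\ell(0)+g/2$. On observing $\delta_0$, either choice has excess risk $g/2$ under one of the clean distributions $\delta_0$ and $\nu$. ∎

### B.4 Proof of Theorem 2

Work on the event of Lemma 5. Set $\kappa=2(C_1+1)$, $C_\star=\kappa+10$, and $\sigma^2=16+\kappa$. Choose $c\le1/64$ with $(C_\star+10)c\le0.01$. Write $\omega=\Omega(\eta;\ell)$.

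*Lower bound.* For any $\alpha$ feasible for $\Omega(\eta;\ell)$, with total mass $|\alpha|$, let
$$\nu_\alpha=(1-\kappa|\alpha|)\nu_0+\kappa\alpha.$$
Then $\nu_\alpha\in\mathcal G(\sigma,0)$ and $\|\nu_\alpha-\hat\mu_n\|_{\rm TV}\le C_\star\eta$. By the triangle inequality, $\nu_\alpha$ is feasible for $\hat R$.

For $X\sim\nu_0$, the measure $\eta\operatorname{Law}(X/(4\sqrt\eta))$ is feasible for $\Omega(\eta;\ell)$. Convexity gives $\ell(tx)\ge t\ell(x)$ for $t\ge1$, so $\mathbb E_{\nu_0}[\ell]\le4\omega/\sqrt\eta$. Hence $|\alpha|\,\mathbb E_{\nu_0}[\ell]\le4\sqrt\eta\,\omega\le\omega/2$. Taking the supremum over $\alpha$ and applying Lemma 5,
$$\hat R(\ell)\ge\mathbb E_{\nu_0}[\ell]+\kappa\omega/2\ge\mathbb E_\mu[\ell]+\omega.$$

*Upper bound.* Every feasible $\nu$ satisfies $\mathsf W_1^\gamma(\nu_0,\nu)\le2\rho$ with $\gamma=2\varepsilon+(C_\star+10)\eta\le0.99$. Lemmas 1 and 5, together with (2), give
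$$|\mathbb E_\nu[\ell]-\mathbb E_\mu[\ell]|\lesssim\rho\|\ell\|_{\rm Lip}+\Omega(\varepsilon+\eta;\ell).\qquad∎$$

### B.5 Proof of Proposition 2

It suffices to give a separate family for each term. The terms $\rho$ and $\sqrt\varepsilon$ are treated in Appendix C.1 with $k=1$. Families with fewer than $J$ pieces can be padded by repeating a piece. For small $c$, the hypotheses force $m$, $d$, and $J$ to be large.

*The term $d\log J$.* Let $q=\lfloor\log_4J\rfloor$ and $d'=d-q\ge d/2$. There are unit vectors $v_\theta\in\mathbb R^{6q}$, indexed by $\theta\in\{\pm1\}^q$, with pairwise inner products at most $1/2$. They can be chosen greedily, since each excludes a cap of measure at most $e^{-6q/8}<2^{-q}$.

For $\Theta=(\theta^1,\dots,\theta^{d'})$, let $V$ have columns $v_{\theta^l}$. On $\mathbb R^q\times\mathbb R^{d'}$, define
$$\ell_\Theta(u,x)=\Big[\max_{\theta,\,j\le q}\Big(\frac{\theta_ju_j}{\sqrt q}+\frac{v_\theta^\top Vx}{\sqrt{d'}}\Big)-\frac32\Big]_+.$$
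There are $q2^q+1\le J$ pieces. Each is a fixed linear function of $(u,Vx,1)\in\mathbb R^{7q+1}$, and $7q+1\le m$. The block diagonal matrix $\sqrt2\operatorname{diag}(I/\sqrt q,V/\sqrt{d'})$ shows that $\|\ell_\Theta\|_{\rm HS}\le2$.

At $z_{(j,l),s}=(s\sqrt q\,e_j,\sqrt{d'}e_l)$, the inner maximum equals $2$ if $s=\theta^l_j$ and is at most $3/2$ otherwise. The loss there is $(1+s\theta_j^l)/4$. These points have second moment matrix $I$, so Lemma 6 applies with $N=qd'\asymp d\log J$.

*The term $m\log(eJ/m)$.* Let $m'=\lfloor m/8\rfloor$, $q=\lfloor\log_4(J/m')\rfloor\ge1$, $N=m'q$, and $r=\min\{N,\lceil40\log J\rceil\}\le d$. Choose $N$ points $x_{g,j}\in\mathbb R^r$, for $g\le m'$ and $j\le q$, with squared norms $r$, pairwise inner products in $[-r/2,r/2]$, and second moment matrix at most $CI$. If $r=N$, take an orthogonal family. Otherwise, independent random sign vectors work with positive probability, by Hoeffding's inequality and the $O(\sqrt N+\sqrt r)$ bound on the norm of a random sign matrix.

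Enumerate $\{\pm1\}^q$ as $\theta(1),\dots,\theta(2^q)$. For $w\in\{1,\dots,2^q\}^{m'}$, define
$$\ell_w(z)=\Big[\max_{g,j,t}\Big(\theta(t)_j\frac{x_{g,j}^\top z}r-\frac12-(t-w_g)^2\Big)\Big]_+.$$
There are $m'q2^q+1\le J$ pieces. The slopes do not depend on $w$, and for each $g$ the offsets form a quadratic polynomial in $t$. The family therefore lies in some $\mathcal L(E)$ with $\dim E\le r+3m'\le m$. The slopes have norm at most $r^{-1/2}$ and lie in $\mathbb R^r$, so $\|\ell_w\|_{\rm HS}\le1$.

At $sx_{g,j}$, the loss is $(1+s\,\theta(w_g)_j)/4$. Lemma 6 applies with $N\asymp m\log(eJ/m)$. In both constructions $N\le D_-\le n$. ∎

### B.6 Proof of Proposition 3

Choose $v$ with $\|v\|\le C_0\rho$ and $\|\bar z_\mu+v-z_0\|\le C_0$. Translating the measure $\nu_\alpha$ of Appendix B.4 by $v$ makes it feasible in (3). This lowers its expected loss by at most $C_0\rho\|\ell\|_{\rm Lip}$, which the first term of (3) restores. The upper bound follows as before, since $\mathcal G(\sigma',z_0)\subseteq\mathcal G(\sigma')$. ∎

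### B.7 Proof of Proposition 4

A probability measure $\nu$ satisfies the transport constraint exactly when $\nu=\sum_{i=0}^n\alpha_i$ for nonnegative measures with
$$|\alpha_0|\le\hat\varepsilon,\qquad|\alpha_i|\le1/n\ \ (i\ge1),\qquad\sum_{i\ge1}\int\|x-\tilde Z_i\|\,d\alpha_i\le\rho'.$$
By strict feasibility, we may dualize the moment and transport constraints with multipliers $Q\succeq0$ and $\lambda\ge0$. What remains is a linear program in the masses $|\alpha_i|$, with coefficients
$$v_0=\sup_x\big(\ell(x)-x^\top Qx\big),\qquad v_i=\sup_x\big(\ell(x)-x^\top Qx-\lambda\|x-\tilde Z_i\|\big).$$
Its value is $\inf\{t+\hat\varepsilon s_0+\frac1n\sum_{i\ge1}s_i:\ s_i\ge0,\ t+s_i\ge v_i\}$.

Write $\lambda\|x-\tilde Z_i\|=\max_{\|\zeta\|\le\lambda}\zeta^\top(x-\tilde Z_i)$ and apply the minimax theorem to each piece. Then $t+s_i\ge v_i$ holds exactly when, for each $j$, some $\zeta_{ij}$ of norm at most $\lambda$ (zero if $i=0$) makes
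$$x^\top Qx-(a_j-\zeta_{ij})^\top x+t+s_i-w_j-\zeta_{ij}^\top\tilde Z_i$$
nonnegative for all $x$. This is the stated matrix inequality. ∎

Replacing each $\alpha_i$ by an atom at its barycenter preserves feasibility. A feasible distribution with at most $n+1$ atoms can thus be found by convex programming in their masses and first moments.

### B.8 Proof of Proposition 5

Apply Lemma 5 with $E=\mathbb R^2$ to each term $|W_jz+w_j|$, and use (2). Summing gives
$$|\mathbb E_{\nu_0}[\ell]-\mathbb E_\mu[\ell]|\lesssim\sqrt\eta\,\textstyle\sum_j\|W_j\|.$$
Next apply Lemma 1 to $\nu_0$ and $\hat\nu$, as in Appendix B.4. For $C$ large enough, uniformly in $(W,w)$,
$$|\mathbb E_{\hat\nu}[\ell]-\mathbb E_\mu[\ell]|\le C\rho\|\ell\|_{\rm Lip}+C\sqrt{\hat\varepsilon}\,\textstyle\sum_j\|W_j\|.$$
Here $\|\ell\|_{\rm Lip}$ is the maximum of $\|W^\top s\|$ over sign vectors $s$. Nesterov's theorem [23] gives
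$$\|\ell\|_{\rm Lip}\le\operatorname{sdp}(W)\le\sqrt{\pi/2}\,\|\ell\|_{\rm Lip}.$$
The penalized objective therefore lies between the true risk and the true risk plus twice the penalty. The claim follows because $\sum_j\|W_j\|\le\sqrt{\pi/2}\,\|\ell\|_{\rm HS}$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 6

We again treat each term separately.

*The term $\rho$.* Take $\mathcal L=\{z_1,-z_1\}$ and $\mu=\delta_{\pm\rho e_1}$. The adversary moves every sample to $0$, so any rule has expected excess risk at least $\rho$ for one of the two signs.

*The term $\sqrt{k\varepsilon}$.* Let $\gamma=\varepsilon/2>0$, and take the losses $\max_{j\le k}z_j$ and the constant $\sqrt{k\gamma}/2$. Consider
$$\mu_0=\delta_0,\qquad\mu_1=(1-\gamma)\delta_0+\gamma\operatorname{Unif}\{\sqrt{k/\gamma}\,e_j:j\le k\}.$$
Both lie in $\mathcal G(1)$. They have different optimal losses, each by a margin of $\sqrt{k\gamma}/2$. Under $\mu_1$, Markov's inequality shows that at most $\varepsilon n$ samples are nonzero with probability at least $1/2$. The adversary then replaces them by $0$, which is also the observation under $\mu_0$. Every rule thus has expected excess risk at least $\sqrt{k\gamma}/8$ in one of the two cases.

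*The term $\sqrt{kd/n}$.* Let $d'=d-k$. For $\theta\in\{\pm1\}^{k\times d'}$ with rows $\theta_j$, define
$$\ell_\theta(u,x)=\max_{j\le k}\Big(u_j+\frac{\theta_jx}{\sqrt{d'}}\Big),\qquad z_{(j,l),s}=\big(2\sqrt k\,e_j,\ s\sqrt{d'}e_l\big).\tag{6}$$
All slopes have norm $\sqrt2$. At $z_{(j,l),s}$, piece $j$ has value at least $1$ and all others have value at most $1$. The loss there is $2\sqrt k+s\theta_{jl}$. The points have second moment matrix at most $4I$, so Lemma 6 applies with $N=kd'$. ∎

### C.2 Proof of Theorem 3

Use (6) with $k=J$, and let $\mu$ be uniform on the $2N$ points, where $N=J(d-J)$. Put $g=\frac14\sqrt{N/n}$. Let $\mathcal L$ consist of $\ell_\star(u,x)=\sqrt2\,x_1$ and the losses $\ell_\theta-2\sqrt J+g$. Their true risks are $0$ and $g$, respectively.

Every slope in this family has norm $\sqrt2$. The $p$-WDRO objective at radius $r$ is therefore $\mathbb E_{\hat\mu_n}[\ell]+\sqrt2\,r$. The Lipschitz bound gives one inequality, and moving each sample a distance $r$ along an active slope gives the other. So WDRO minimizes the empirical risk, whatever its order and radius.

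Let $S_{jl}$ be the sum of the signs $s$ observed in cell $(j,l)$, and put $\Lambda=\frac1n\sum_{j,l}|S_{jl}|$. The smallest empirical risk among the suboptimal losses is $g-\Lambda$. With $\lambda=n/N\ge1$, we have $\mathbb E[S_{jl}^2]=\lambda$ and $\mathbb E[S_{jl}^4]\le4\lambda^2$. Hölder's inequality gives $\mathbb E|S_{jl}|\ge\sqrt\lambda/2$, so $\mathbb E[\Lambda]\ge2g$.

Changing one sample changes $\Lambda$ by at most $2/n$, so $\operatorname{Var}(\Lambda)\lesssim1/n$ by the Efron–Stein inequality. Also $\mathbb E_{\hat\mu_n}[\ell_\star]$ has mean zero and variance $2/n$. By Chebyshev's inequality, with probability $1-O(1/N)$,
$$g-\Lambda<-g/2<\mathbb E_{\hat\mu_n}[\ell_\star].$$
This proves the first claim.

For the second, apply Corollary 3 with $m=J$, $k=1$, $\rho=\varepsilon=0$, and $\beta=0.001$. The condition $D/n\le c$ holds because $n\ge Jd$ and $J$ is large. The excess risk is $O(\log^2(J)\sqrt{d/n})$, which is less than $g$ for large $J$. It must therefore be zero. ∎

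### C.3 Labeled Data (Remark 1)

Suppose that there are finitely many labels and that transport moves only $x$. Outliers may have any label, and the moment constraint is $\mathbb E_\nu[XX^\top]\preceq\sigma^2I$. Fix a partition of the pieces into nonempty sets $I_y$, and consider the losses
$$\ell(x,y)=\max_{j\in I_y}(Wx+w)_j,\qquad W:\mathbb R^d\to E,\ \ w\in E,$$
for which $\ell(0,y)$ does not depend on $y$. Theorem 2 then holds with both seminorms, and with $\Omega$ centered at $0$, evaluated at $\max_y\ell(\cdot,y)$. The proof changes as follows.

- Normalize so that $\ell(0,y)=0$. Each $I_y$ then contains a piece with $b_j=0$, so the remainder bound in Lemma 2 holds for each label.
- Lemma 3 replaces $(x,y)$ by $(0,y)$.
- In $\mathcal F$, take the maximum over $S\cap I_y$ and require $\min_{j\in S\cap I_y}b_j=0$ for each $y$. The envelope, the count of sign patterns, and the Lipschitz bound in Lemma 4 are unchanged.
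- Lemma 1 applies with $v=0$.
- In Appendix B.4, each inserted outlier receives a label that maximizes its loss.

The multiclass hinge loss has this form, with $m^2$ pieces and $\dim E\le m+1$. If $M$ has rank $k$ and rows of norm at most one, then $\max_y\ell(\cdot,y)$ is 2-Lipschitz and has $k$ features. This gives the bound in Remark 1.
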